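# The Mean-Field Limit of Games with Population-Level Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the limits of Nash equilibria in $N$-player Markov games whose players share constraints on their empirical distribution. The horizon, states and actions are finite, and each player observes only her own states. Transitions and population costs are $C^2$, private constraints are strictly feasible, and the threshold is regular, which for smooth data excludes a null set. The shared constraints may be imposed in expectation. If transitions and population costs depend on the population only through its states, and the transition supports are fixed, they may also be imposed through any monotone test of subexponential sensitivity, such as a chance constraint with violation probability $e^{-o(N)}$.

In all these cases every limit is a *priced equilibrium*, in which each player pays her own price for her marginal effect on the population cost. Conversely, every priced equilibrium with finite prices is a limit of approximate Nash equilibria. The characterization is exact if deviations must be robustly feasible. A joint chance constraint forces all price vectors onto one ray, as in Rosen's normalized equilibria. Under a descent condition on the population cost, exact equilibria exist for all large $N$, and the limits of symmetric approximate equilibria are exactly the equilibria with one common price. The main tool is a linear response formula for the influence of one player, valid throughout the moderate deviation range.

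## 1 Introduction

Mean field games (MFGs) [2, 3] replace a large finite population by a continuum in which no individual matters. The replacement is justified by limit theorems: mean-field equilibria yield approximate equilibria of finite games, and equilibria of finite games converge to suitable mean-field equilibria [4].

Many restrictions on a large system concern the population as a whole. An epidemic must stay within hospital capacity, and total demand must stay within the capacity of a grid. Such a restriction sits badly with the continuum, where no agent can cause or prevent a violation.

Hu and Lyu [1] introduced constrained mean-field games (CMFGs) with two kinds of constraints. For *agent-population-level* constraints, which restrict an agent's own expected cost, they prove existence and construct approximate $N$-player equilibria. For *population-level* constraints, their equilibria are those equilibria of the unconstrained game that happen to be feasible. These may not exist, and [1] does not relate them to finite games.

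We ask what the finite games converge to in this second case. Among $N$ players, one player has a small influence on a shared constraint. When the constraint binds, her remaining slack is equally small. The constraint therefore restricts her choices at order one, however large $N$ is.

**Our work and approach.** We allow both kinds of constraints at once, transitions that depend on the population, and arbitrary, possibly asymmetric, decentralized strategies. Our standing hypotheses are $C^2$ transitions and population costs, strict feasibility of the private constraints, and a regular threshold. The shared constraints are imposed either in expectation or, under a noise condition on the dynamics, through general monotone tests. We prove the following.

1. *The limit set* (Theorem 3.1). Limits of equilibria are priced equilibria. Those with finite prices are all attained by approximate equilibria, and the others are attained when deviations must be robustly feasible. The population-level equilibria of [1] are the case of zero prices.
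2. *Universality.* The set of priced equilibria does not depend on the tests. Under the noise condition, expectations, expected overflows and violation probabilities all lead to the same set. The restriction to subexponential violation probabilities is sharp, and the noise condition cannot be dropped (Section 4).
3. *Selection.* The set does depend on how constraints are grouped. Separate constraints allow each player her own price vector. A joint chance constraint makes these vectors proportional. Under a descent condition, symmetry makes them equal.
4. *Existence* (Theorem 3.4). Under the descent condition, exact equilibria exist for all large $N$, although the feasible profiles need not form a convex set. In the monotone convex case, all symmetric equilibria converge to one flow (Corollary 3.6).

With no population-level constraints, Theorem 3.1 says that the limit flows are exactly the CMFG equilibrium flows of [1]. This supplies the converse to their approximation theorem.

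The analytic core is Proposition 3.3. For a chance constraint, one player changes the violation probability by an amount that may be smaller than every power of $1/N$. We need this change up to a vanishing *relative* error, for interacting players with different strategies. We obtain it by adding the likelihood ratios of $N$ separate deviations into one martingale and regressing that martingale on the fluctuation of the cost. No local limit theorem is needed.

We do not treat strategies that observe the population, and we give no rates. We also do not claim that every priced equilibrium is a limit of *exact* equilibria.

**Related work.** Shared constraints and normalized equilibria go back to Rosen [5]. That generalized equilibria of finite games correspond to player-dependent multipliers is well known [6, 7]. The closest limit theorems we know are those of Paccagnan et al. [8] and of Jacquot and Wan [9]. They treat deterministic aggregative games with convex shared constraints, and prove convergence of *variational* equilibria under monotonicity. There the common multiplier is part of the solution concept. Indeed, [9] argues that generalized equilibria have no nonatomic analogue. We start from all Nash equilibria of a stochastic dynamic game and derive the prices, without convexity or monotonicity.

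Prices also appear in side-constrained traffic equilibria [10, 11] and, as a pressure, in MFGs with density constraints [12]. Those models are posed directly for a continuum. Daudin [13] proves a mean-field limit for cooperative control under a constraint on the empirical measure, and [14] studies terminal constraints on individual states. For a fixed number of players, [15] proves existence with nonconvex shared constraints under a playerwise qualification, and [16] treats coupled chance constraints by convex approximation.

The telescoping expansion in the Appendix is standard; see [17] for the $1/N$ correction in discrete time. Proposition 3.3 is a relative of Penrose's limit theorem on voting power [18] and of the Gibbs conditioning principle [19], both of which concern independent variables.

**Organization of the paper.** Section 2 sets up the games and defines priced equilibria. Section 3 contains the limit, existence and uniqueness theorems. Section 4 gives examples. The probabilistic estimates are proved in Appendix A.

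## 2 Games with Population-Level Constraints

Vector inequalities are entrywise, and $|\cdot|$ is the $\ell^1$ norm. The positive constants $c,C$ do not depend on $N$ or on the strategies.

### 2.1 The mean-field model

Fix a horizon $\mathcal T=\{0,\dots,T\}$, finite sets $\mathcal S$ and $\mathcal A$, and an initial law $\mu_0\in\Delta(\mathcal S)$. Given a population distribution $\ell\in\Delta(\mathcal S\times\mathcal A)$, the data are:

- transitions $p_t(\cdot\,|\,s,a,\ell)$ and rewards $r_t(s,a,\ell)$;
- agent-population-level, or *private*, costs $c^a_t(s,a,\ell)\in\mathbb R^{k_a}$ with threshold $\gamma^a$;
- population-level costs $c^p_t(\ell)\in\mathbb R^k$ with threshold $\gamma^p$.

Either $k_a$ or $k$ may be zero. The *excess* of a flow $L=(L_t)_{t\in\mathcal T}$ is
$$g(L)=\sum_{t\in\mathcal T}c^p_t(L_t)-\gamma^p .$$

A *rule* is a sequence $f=(f_t)$ of maps $f_t:\mathcal S^{t+1}\to\mathcal A$. Let $\mathcal R$ be the finite set of rules. A *strategy* is an element of $\Sigma=\Delta(\mathcal R)$, that is, a private lottery over rules. The randomized Markov policies of [1] are strategies, since one can draw an action for every pair $(t,s)$ in advance.

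Let $\Psi(\tau,L)$ be the state-action occupation measure of an agent who uses $\tau$ against the flow $L$. It is also the occupation measure of some Markov policy [20]. Let $\Psi(\sigma)$ be the unique flow with $L=\Psi(\sigma,L)$, obtained by forward recursion. With $L=\Psi(\sigma)$, put
$$V(\tau,\sigma)=\sum_t\langle r_t(L_t),\Psi_t(\tau,L)\rangle,\qquad K(\tau,\sigma)=\sum_t\langle c^a_t(L_t),\Psi_t(\tau,L)\rangle-\gamma^a,$$
$$F(\sigma)=\{\tau\in\Sigma:K(\tau,\sigma)\le0\},\qquad \Gamma(\sigma)=g(L),\qquad J(\sigma)=\{j:\Gamma_j(\sigma)=0\}.$$

**Assumption 1** (Smoothness and strict feasibility). The functions $r$ and $c^a$ are continuous in $\ell$. The functions $p$ and $c^p$ are restrictions of $C^2$ functions of $\ell\in\mathbb R^{\mathcal S\times\mathcal A}$. For each $\sigma$ there is $\tau$ with $K(\tau,\sigma)<0$.

**Marginal costs.** Let $\mathcal Y_t$ be the set of private histories $y=(f,s_0,\dots,s_t)$, and put $x_t(y)=(s_t,f_t(s_0,\dots,s_t))$. For $m\in\mathbb R^{\mathcal Y_t}$, let $\Lambda_tm$ be its image under $x_t$. Define
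$$P_t(m)(y,s')=m(y)\,p_t(s'\,|\,x_t(y),\Lambda_tm),$$
$$U_T(m)=c^p_T(\Lambda_Tm)-\gamma^p,\qquad U_t(m)=c^p_t(\Lambda_tm)+U_{t+1}(P_t(m)).$$
Set $m^\sigma_0=\sigma\otimes\mu_0$ and $m^\sigma_{t+1}=P_t(m^\sigma_t)$. Then $\Psi_t(\sigma)=\Lambda_tm^\sigma_t$ and $\Gamma(\sigma)=U_0(m_0^\sigma)$.

Write $L=\Psi(\sigma)$. By the chain rule, the gradients $v^\sigma_t=\nabla U_t(m^\sigma_t)$ satisfy, with $v^\sigma_{T+1}=0$,
$$v^\sigma_t(y)=\varphi^\sigma_t(x_t(y))+\sum_{s'}p_t(s'\,|\,x_t(y),L_t)\,v^\sigma_{t+1}(y,s'),\tag{1}$$
where
$$\varphi^\sigma_t(x)=\partial_{\ell(x)}c^p_t(L_t)+\sum_{y,s'}m^\sigma_t(y)\,\partial_{\ell(x)}p_t(s'\,|\,x_t(y),L_t)\,v^\sigma_{t+1}(y,s').$$
The first term of $\varphi^\sigma_t$ is an agent's direct contribution to the cost. The second is her contribution through the transitions of others. The *marginal cost* of $\tau$ is
$$\Phi(\tau,\sigma)=\sum_t\langle\varphi^\sigma_t,\Psi_t(\tau,L)\rangle\in\mathbb R^k .$$
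By (1), the derivative of $\Gamma$ at $\sigma$ in the direction $\tau-\sigma$ is $\Phi(\tau,\sigma)-\Phi(\sigma,\sigma)$. The functions $V,K,\Phi$ are continuous, and affine in $\tau$.

**Definition 1** (Regular threshold). The threshold $\gamma^p$ is *regular* if, for every $\sigma$, the functions $f\mapsto\Phi_j(f,\sigma)$, $j\in J(\sigma)$, are linearly independent modulo constants on $\operatorname{supp}\sigma$.

Equivalently, for every set $J$ of indices, $0$ is a regular value of $\Gamma_J$ on the relative interior of every face of $\Sigma$. If $p$ and $c^p$ are $C^\infty$, Sard's theorem shows that Lebesgue-almost every $\gamma^p$ is regular.

### 2.2 The $N$-player game

A profile is $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^N)$, with mean $\bar\sigma=\frac1N\sum_i\sigma^i$. The players draw their rules and initial states independently. Let $L^N_t$ be the empirical distribution of their states and actions. Given the past, they move independently, player $i$ according to $p_t(\cdot\,|\,s^i_t,a^i_t,L^N_t)$. Put
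$$V^i(\boldsymbol\sigma)=\mathbb E\sum_tr_t(s^i_t,a^i_t,L^N_t),\qquad K^i(\boldsymbol\sigma)=\mathbb E\sum_tc^a_t(s^i_t,a^i_t,L^N_t)-\gamma^a .$$

The excess $g(L^N)$ is random, so one must say how it is controlled. Partition $\{1,\dots,k\}$ into *blocks*. For a block $B$, write $g_B=\max_{j\in B}g_j$ and $\Gamma_B=\max_{j\in B}\Gamma_j$. The *shared constraints* are
$$H_B(\boldsymbol\sigma):=\mathbb E\,\psi^N_B\big(g_B(L^N)\big)\le0\qquad\text{for every block }B .$$

**Assumption 2** (Monotone tests). Each $\psi^N_B:\mathbb R\to[-1,1]$ is nondecreasing. For every $\delta>0$,
$$\min\{\psi^N_B(\delta),\,-\psi^N_B(-\delta)\}\ge e^{-o(N)}\qquad\text{as }N\to\infty .$$

Since $g$ is bounded, the following constraints qualify after rescaling and truncation:

- $\mathbb E\,g_B(L^N)\le0$;
- $\mathbb P(g_B(L^N)>0)\le\alpha_N$, where $\min\{\alpha_N,1-\alpha_N\}\ge e^{-o(N)}$;
- $\mathbb E\,g_B(L^N)^+\le\alpha_N$, where $e^{-o(N)}\le\alpha_N\to0$.

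The second, with a single block, is a *joint chance constraint*.

**Assumption 3** (Expectation or noise). At least one of the following holds.

- **(E)** The blocks are singletons, and the shared constraints are $\mathbb E\,g_j(L^N)\le0$.
- **(N)** The functions $p$ and $c^p$ depend on $\ell$ only through its state marginal, and the support of $p_t(\cdot\,|\,s,a,\ell)$ depends only on $(t,s)$.

Under (N) we choose the extensions in Assumption 1 to depend only on the state marginal. Then $\varphi^\sigma_t$ is a function of the state alone.

**Definition 2** ($\epsilon$-NE). A profile is an $\epsilon$-NE if it satisfies the shared constraints exactly and, for every $i$, we have $K^i(\boldsymbol\sigma)\le\epsilon$ and
$$V^i(\tau,\boldsymbol\sigma^{-i})\le V^i(\boldsymbol\sigma)+\epsilon\tag{2}$$
for every $\tau$ such that $K^i(\tau,\boldsymbol\sigma^{-i})\le0$ and $(\tau,\boldsymbol\sigma^{-i})$ satisfies the shared constraints. An *exact NE* is a $0$-NE.

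A *weak* $\epsilon$-NE is defined in the same way, except that (2) is required only for robustly feasible deviations. These are the deviations $\tau$ as above for which every strategy within distance $\epsilon$ of $\tau$ also satisfies the shared constraints.

We call $\sigma$ a *limit of approximate equilibria* if there are $\epsilon_N$-NEs, along some sequence $N\to\infty$, with $\epsilon_N\to0$ and $\bar\sigma^N\to\sigma$. Limits of weak and of symmetric approximate equilibria are defined likewise.

### 2.3 Priced equilibria

Let $\Gamma(\sigma)\le0$, and call a block $B$ *active* if $\Gamma_B(\sigma)=0$. A *tariff* $w$ assigns to each active block a probability vector $w_B$ on $B\cap J(\sigma)$. Put $\Phi^w_B=\sum_jw_{B,j}\Phi_j$. A strategy $\tau\in F(\sigma)$ is *$w$-efficient* if it maximizes
$$\lambda_0V(\cdot,\sigma)-\sum_{B\text{ active}}\lambda_B\Phi^w_B(\cdot,\sigma)\tag{3}$$
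over $F(\sigma)$, for some nonnegative numbers $\lambda_0,\lambda_B$ that are not all zero. It has *finite prices* if one can take $\lambda_0=1$.

By separation of convex sets, $\tau\in F(\sigma)$ is $w$-efficient if and only if no $\tau'\in F(\sigma)$ satisfies
$$V(\tau',\sigma)>V(\tau,\sigma)\quad\text{and}\quad\Phi^w_B(\tau',\sigma)<\Phi^w_B(\tau,\sigma)\ \text{ for all active }B.\tag{4}$$

**Definition 3** (Priced equilibrium). Let $\Gamma(\sigma)\le0$.

1. $\sigma$ is a *priced equilibrium* if, for some tariff $w$, it is a convex combination of $w$-efficient strategies. It has *finite prices* if these strategies can be chosen with finite prices.
2. $\sigma$ is a *common-price equilibrium* if it maximizes $V(\cdot,\sigma)-\lambda\cdot\Phi(\cdot,\sigma)$ over $F(\sigma)$, for some $\lambda\in\mathbb R^k_+$ with $\lambda\cdot\Gamma(\sigma)=0$.

**Remark 2.1.** The tariff is common to all players, while the numbers $\lambda_0,\lambda_B$ are individual. With singleton blocks, each player has her own price vector. With a single block, all price vectors are multiples of $w$. This is Rosen's normalization [5], with zero and infinite weights allowed. A common-price equilibrium is a priced equilibrium with finite prices for every partition: take $\lambda_B=\sum_{j\in B}\lambda_j$, and $w_{B,j}=\lambda_j/\lambda_B$ when $\lambda_B>0$.

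## 3 The Mean-Field Limit of Finite-Player Equilibria

### 3.1 Characterization of the limits

Some of our statements use the following condition. It says that wherever constraints are tight or violated, they can all be improved to first order.

**Assumption 4** (Descent). For every $\sigma$ with $\sigma\in F(\sigma)$, there is $\tau\in F(\sigma)$ such that $\Phi_j(\tau,\sigma)<\Phi_j(\sigma,\sigma)$ for all $j$ with $\Gamma_j(\sigma)\ge0$.

**Theorem 3.1** (Mean-field limit). *Let Assumptions 1–3 hold, and let $\gamma^p$ be regular.*

1. *The limits of weak approximate equilibria are exactly the priced equilibria. In particular, every limit of exact or approximate equilibria is a priced equilibrium.*
2. *Every priced equilibrium with finite prices is a limit of approximate equilibria.*
3. *Suppose also that $k_a=0$ or that Assumption 4 holds. Then the limits of symmetric approximate equilibria are exactly the common-price equilibria.*

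*The approximating equilibria in all three parts exist for every large $N$.*

The proof uses two results, both proved in Appendix A.

**Lemma 3.2** (Law of large numbers). *Let Assumptions 1 and 2 hold.*

1. *Uniformly in $\boldsymbol\sigma$, $i$ and $\tau$, we have $L^N-\Psi(\bar\sigma)\to0$ in probability, and*
$$V^i(\tau,\boldsymbol\sigma^{-i})-V(\tau,\bar\sigma)\to0,\qquad K^i(\tau,\boldsymbol\sigma^{-i})-K(\tau,\bar\sigma)\to0 .$$
2. *There are numbers $\delta_N\downarrow0$ such that, for large $N$, $H_B(\boldsymbol\sigma)$ is nonzero and has the sign of $\Gamma_B(\bar\sigma)$ whenever $|\Gamma_B(\bar\sigma)|\ge\delta_N$.*

**Proposition 3.3** (Linear response). *Let Assumptions 1–3 hold, and let $\gamma^p$ be regular. Consider profiles, along any sequence $N\to\infty$, with $\bar\sigma^N\to\sigma$. Let $\Gamma_B(\sigma)=0$ and $I=B\cap J(\sigma)$. Then there are nonzero vectors $\kappa^N_B\in\mathbb R^I_+$ such that*
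$$\frac1N\sum_{i=1}^N\max_{\tau\in\Sigma}\Big|H_B(\tau,\boldsymbol\sigma^{-i})-H_B(\boldsymbol\sigma)-\kappa^N_B\cdot\big(\Phi_I(\tau,\sigma)-\Phi_I(\sigma^i,\sigma)\big)\Big|=o(|\kappa^N_B|).\tag{5}$$

The vector $\kappa_B^N$ is the same for all players. Its size depends on the test, and its direction becomes the tariff.

Suppose the players form finitely many groups, each of size at least $cN$, with one strategy per group. By symmetry the summands in (5) are constant on each group, so every summand is $o(|\kappa^N_B|)$. We call this the *uniform form* of (5).

*Proof of Theorem 3.1.*

**Necessity.** Let $\boldsymbol\sigma^N$ be weak $\epsilon_N$-NEs with $\epsilon_N\to0$ and $\bar\sigma^N\to\sigma$. Lemma 3.2 gives $\Gamma(\sigma)\le0$. Pass to a subsequence along which $\kappa^N_B/|\kappa^N_B|\to w_B$ for every active $B$, and along which $\frac1N\sum_i\delta_{\sigma^i}$ converges weakly to a measure $\nu$ on $\Sigma$. The barycenter $\sigma$ of $\nu$ lies in the convex hull of $\operatorname{supp}\nu$. It therefore suffices to show that each $\tau\in\operatorname{supp}\nu$ is $w$-efficient.

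Every neighborhood of $\tau$ contains the strategies of a positive fraction of the players. By (5) and Markov's inequality, we can choose players $i=i_N$ with $\sigma^i\to\tau$ whose summands in (5) are $o(|\kappa_B^N|)$ for all active $B$. Since $K^i(\boldsymbol\sigma)\le\epsilon_N$, we have $\tau\in F(\sigma)$.

Suppose that some $\tau'\in F(\sigma)$ satisfies (4). Mixing $\tau'$ slightly with a strictly feasible strategy, we may assume $K(\tau',\sigma)<0$. For active $B$, uniformly over $\tau''$ within distance $\epsilon_N$ of $\tau'$,
$$H_B(\tau'',\boldsymbol\sigma^{-i})=H_B(\boldsymbol\sigma)+|\kappa^N_B|\big(\Phi^w_B(\tau',\sigma)-\Phi^w_B(\tau,\sigma)+o(1)\big)<0 .$$
By Lemma 3.2, the inactive shared constraints and the private constraints also hold for large $N$. Thus $\tau'$ is a robustly feasible deviation whose gain tends to $V(\tau',\sigma)-V(\tau,\sigma)>0$. This contradicts (2).

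If the profiles are symmetric, then $\nu=\delta_\sigma$, so $\sigma$ itself maximizes (3). Under either hypothesis of part 3, some $\tau\in F(\sigma)$ has $\Phi_j(\tau,\sigma)<\Phi_j(\sigma,\sigma)$ for all $j\in J(\sigma)$. When $k_a=0$, this follows from regularity. It excludes $\lambda_0=0$, so $\sigma$ is a common-price equilibrium.

**Sufficiency.** Let $\sigma=\sum_{l=1}^n\nu_l\tau_l$, where $\nu_l>0$ and each $\tau_l$ is $w$-efficient. Put $J=J(\sigma)$. We construct profiles that make every active constraint exactly tight and that produce the tariff $w$. If $J=\emptyset$, no adjustment is needed: assign the strategies $\tau_l$ in proportions $\nu_l+O(1/N)$ and go to Step 3.

*Step 1: a family of profiles.* By regularity and the implicit function theorem, there is a continuous map $u\mapsto\sigma_u$, defined for small $u\in\mathbb R^J$, with
$$\sigma_0=\sigma,\qquad\operatorname{supp}\sigma_u=\operatorname{supp}\sigma,\qquad\Gamma_J(\sigma_u)=u .$$
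Shrink its domain so that $\Gamma_j(\sigma_u)\le-c$ for $j\notin J$, and so that the functions $\Phi_j(\cdot,\sigma_u)$, $j\in J$, remain linearly independent modulo constants. Put
$$\tau_{l,u}=(1-\vartheta)\tau_l+\vartheta\sigma+\sigma_u-\sigma,\qquad\vartheta=\frac{|\sigma_u-\sigma|}{\min_{f\in\operatorname{supp}\sigma}\sigma(f)} .$$
For small $u$ these are strategies, and $\sum_l\nu_l\tau_{l,u}=\sigma_u$. Let $\boldsymbol\sigma_u$ be the profile in which $N\nu_l+O(1)$ players use $\tau_{l,u}$, with group sizes independent of $u$. Its mean is $\sigma_u+O(1/N)$.

For active $B$, consider the function $f\mapsto H_B(f,\boldsymbol\sigma_u^{-1})$ on $\mathcal R$, which describes the deviations of player 1. Fit it by least squares with a constant plus $\sum_{j\in B\cap J}\hat\kappa_j\Phi_j(f,\sigma_u)$. The coefficient vector $\hat\kappa^N_B(u)$ is unique and continuous in $u$.

Suppose $u^N\to u$ with $\max_{j\in B\cap J}u_j=0$. Applying the uniform form of (5) at $\sigma_u$ gives
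$$\hat\kappa^N_B(u^N)=\kappa^N_B+o(|\kappa^N_B|),\tag{6}$$
where $\kappa^N_B\ge0$ is nonzero and vanishes at each $j$ with $u_j<0$.

*Step 2: tuning.* Fix a small $\delta>0$, and put $\delta'_N=\delta_N+N^{-1/2}$. Consider the box of variables $\theta_B\in[-\delta'_N,\delta'_N]$, one for each active block, and $z\in[0,\delta]^J$. Set
$$u_j=\theta_B+z_j-\max_{j'\in B\cap J}z_{j'}\qquad(j\in B\cap J).$$
Then $\Gamma_B(\sigma_u)=\theta_B$ for large $N$. By (6) and compactness, $\sum_{j\in B\cap J}\hat\kappa_j>0$ on the whole box for large $N$. Hence $\hat w_B=\hat\kappa_B/\sum_{j\in B\cap J}\hat\kappa_j$ is continuous there. By Brouwer's theorem, the map
$$\theta_B\mapsto\theta_B-H_B(\boldsymbol\sigma_u),\qquad z_j\mapsto z_j+w_{B,j}-\hat w_{B,j},$$
followed by projection onto the box, has a fixed point.

If $\theta_B=\delta'_N$, Lemma 3.2 gives $H_B>0$, so the point is not fixed. The case $\theta_B=-\delta'_N$ is symmetric. Thus $\theta_B$ is interior at a fixed point, and $H_B(\boldsymbol\sigma_u)=0$.

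Suppose next that $\hat w_{B,j}>w_{B,j}$ at the fixed point. Then $z_j=0$. Both vectors sum to one, so some $j'$ has $\hat w_{B,j'}<w_{B,j'}$, and then $z_{j'}=\delta$. Hence $u_j=\theta_B-\delta\to-\delta$. By (6), $\hat w_{B,j}\to0$ along any subsequence on which this occurs. Therefore $(\hat w_B-w_B)^+\to0$, and so $\hat w_B\to w_B$.

Now let $\delta\to0$ slowly with $N$. We obtain profiles with $u^N\to0$, with $H_B=0$ for active blocks, and with $\hat w_B\to w_B$. By (5) and (6), every player $i$ in group $l$ satisfies, uniformly in $\tau$,
$$H_B(\tau,\boldsymbol\sigma^{-i})=|\kappa^N_B|\big(\Phi^w_B(\tau,\sigma)-\Phi^w_B(\tau_l,\sigma)+o(1)\big)\qquad(B\text{ active}).\tag{7}$$

*Step 3: verification.* By Lemma 3.2, the inactive shared constraints hold and $K^i\le o(1)$. Fix $\epsilon>0$. Suppose that for infinitely many $N$, a player in group $l$ has a feasible deviation that gains more than $\epsilon$. Let $\tau$ be a limit point of these deviations. Then
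$$\tau\in F(\sigma),\qquad V(\tau,\sigma)\ge V(\tau_l,\sigma)+\epsilon,\qquad\Phi^w_B(\tau,\sigma)\le\Phi^w_B(\tau_l,\sigma)\quad(B\text{ active}),$$
the last by (7). This is impossible if $\tau_l$ has finite prices, which proves part 2. With $n=1$ the constructed profiles are symmetric, which completes part 3.

For part 1, the deviations are robustly feasible. By (7), $\Phi^w_B(\cdot,\sigma)\le\Phi^w_B(\tau_l,\sigma)$ then holds on the open $\epsilon$-ball around $\tau$ in $\Sigma$. Assumption 1 provides $\tau^\circ\in F(\sigma)$ with full support. For small $\eta>0$, the strategy $\tau'=(1-\eta)\tau+\eta\tau^\circ$ lies in this ball, in $F(\sigma)$, and in the relative interior of $\Sigma$. Each $\Phi^w_B(\cdot,\sigma)$ is a nonconstant affine function, so the inequality is strict at $\tau'$. Also $V(\tau',\sigma)>V(\tau_l,\sigma)$ for small $\eta$. This contradicts the efficiency of $\tau_l$.

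In each case the profiles are $\epsilon$-NEs, or weak $\epsilon$-NEs, for all large $N$. A diagonal choice gives $\epsilon_N\to0$. ∎

**Remark 3.1.** The functions $V,K,\Phi$ depend on a deviation only through its occupation measure. Hence, for ordinary $\epsilon_N$-NEs, the deviation $\tau'$ in the necessity proof can be replaced by a Markov policy. The necessity statements therefore also hold when both play and deviations are restricted to Markov policies, as in [1].

### 3.2 Existence of exact Nash equilibria

The functions $H_B$ are affine in each player's strategy, but the feasible profiles need not form a convex set. Moreover, one player cannot in general restore feasibility. The usual existence theorems for generalized games therefore do not apply.

**Theorem 3.4** (Exact equilibria). *Let Assumptions 1–4 hold, and let $\gamma^p$ be regular. Fix masses $\nu_1,\dots,\nu_n>0$ with sum one, and weights $\omega_1,\dots,\omega_n>0$. Split the players into groups of sizes $N\nu_l+O(1)$.*

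*For all large $N$, there is an exact NE in which all players of group $l$ use one strategy $\tau^N_l$. These equilibria can be chosen so that every limit point $(\tau_l)$ has the following property. The mean $\sigma=\sum_l\nu_l\tau_l$ satisfies $\Gamma(\sigma)\le0$, and there is $\lambda\in\mathbb R^k_+$ with $\lambda\cdot\Gamma(\sigma)=0$ such that each $\tau_l$ maximizes*
$$V(\cdot,\sigma)-\omega_l\,\lambda\cdot\Phi(\cdot,\sigma)\quad\text{over }F(\sigma).$$
*In particular, exact symmetric equilibria exist for large $N$, and a common-price equilibrium exists.*

*Proof.* Consider profiles that are constant on groups, and let $i$ denote a player in group $l$. By Assumption 1, compactness and Lemma 3.2, the set $F^N_l=\{\tau:K^i(\tau,\boldsymbol\sigma^{-i})\le0\}$ has a strictly feasible point for large $N$. It therefore depends continuously on the profile.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_B=\chi(\Gamma_B(\bar\sigma)/\delta_N)$ and
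$$D_{B,l}(\tau)=\chi_B\,H_B(\tau,\boldsymbol\sigma^{-i})+(1-\chi_B)\sum_{j\in B}\Gamma_j(\bar\sigma)^+\,\Phi_j(\tau,\bar\sigma).$$
The second term provides a direction of descent far from the feasible set, where Proposition 3.3 gives no information.

For each $q>0$, Kakutani's theorem gives a profile in which the strategy of each group $l$ maximizes
$$V^i(\tau,\boldsymbol\sigma^{-i})-q\,\omega_l\sum_BH_B(\boldsymbol\sigma)^+D_{B,l}(\tau)\quad\text{over }F^N_l .$$
Normalize the vector $(1,(qH_B^+)_B)$ to have sum one, and let $q\to\infty$ along a subsequence, with $N$ fixed. We obtain a profile $(\tau^N_l)$ and a probability vector $(a_0,(a_B))$ such that:

- (i) $\tau^N_l$ maximizes $a_0V^i(\cdot,\boldsymbol\sigma^{-i})-\omega_l\sum_Ba_BD_{B,l}$ over $F^N_l$;
- (ii) $a_B=0$ whenever $H_B(\boldsymbol\sigma)<0$;
- (iii) if $a_0>0$, then $H_B(\boldsymbol\sigma)\le0$ for every $B$.

Take any subsequence of $N$ along which $\tau^N_l\to\tau_l$. Then $\tau_l\in F(\sigma)$, and so $\sigma\in F(\sigma)$. If $\Gamma_B(\sigma)<0$, then $a_B=0$ for large $N$, by (ii). For every other block, uniformly in $\tau$ and $l$,
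$$D_{B,l}(\tau)-D_{B,l}(\tau^N_l)=d^N_B\cdot\big(\Phi(\tau,\sigma)-\Phi(\tau_l,\sigma)\big)+o(|d^N_B|).$$
Here $d_B^N\in\mathbb R^k_+$ is nonzero, independent of $l$, and supported on $\{j\in B:\Gamma_j(\sigma)\ge0\}$. Indeed, if $\Gamma_B(\sigma)>0$, then $\chi_B=0$ for large $N$ and we take $d^N_{B,j}=\Gamma_j(\bar\sigma)^+$. If $\Gamma_B(\sigma)=0$, the uniform form of (5) applies and we take $d^N_{B,j}=\chi_B\kappa^N_{B,j}+(1-\chi_B)\Gamma_j(\bar\sigma)^+$.

Normalize the nonzero vector $(a_0,\sum_Ba_Bd^N_B)$, and pass to a further subsequence on which it converges to $(\lambda_0,\lambda)\ne0$. By (i), $\tau_l$ maximizes $\lambda_0V(\cdot,\sigma)-\omega_l\lambda\cdot\Phi(\cdot,\sigma)$ over $F(\sigma)$. To see this, compare first with strictly feasible strategies, which are dense in $F(\sigma)$.

If $\lambda_0=0$, every $\tau_l$, and hence $\sigma$, minimizes $\lambda\cdot\Phi(\cdot,\sigma)$ over $F(\sigma)$. This contradicts Assumption 4. Thus $\lambda_0>0$. Every subsequence has a further subsequence of this kind, so $a_0>0$ for all large $N$.

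By (iii), the profile is then feasible. Lemma 3.2 gives $\Gamma_B(\bar\sigma)<\delta_N$, so $\chi_B=1$. For a feasible deviation $\tau$, (i) and (ii) yield
$$a_0\big(V^i(\tau,\boldsymbol\sigma^{-i})-V^i(\boldsymbol\sigma)\big)\le\omega_l\sum_Ba_BH_B(\tau,\boldsymbol\sigma^{-i})\le0 .$$
So the profile is an exact NE. Finally, $\Gamma(\sigma)\le0$, so $\lambda$ is supported on $J(\sigma)$. The vector $\lambda/\lambda_0$ has the stated property. ∎

### 3.3 Connection with agent-population-level constraints

Hu and Lyu call an agent-population-level cost *twinned* with $c^p$ if its population average reproduces the cumulative cost of $c^p$. A population-level cost has many twins. The finite game singles one out. With $L=\Psi(\sigma)$, define the *marginal twin*
$$c^\sigma_t(s,a)=c^p_t(L_t)+\varphi^\sigma_t(s,a)-\langle\varphi^\sigma_t,L_t\rangle .$$

**Proposition 3.5** (The marginal twin). *Under Assumption 1, $\sigma$ is a common-price equilibrium if and only if it solves the constrained Markov decision problem with flow $\Psi(\sigma)$, costs $(c^a,c^\sigma)$ and thresholds $(\gamma^a,\gamma^p)$.*

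*Proof.* The constraint for $c^\sigma$ reads $\Gamma(\sigma)+\Phi(\tau,\sigma)-\Phi(\sigma,\sigma)\le0$. The definition of a common-price equilibrium consists of the optimality conditions of the resulting linear program at $\tau=\sigma$. ∎

If $p$ does not depend on $\ell$, then $c_t^\sigma$ is a function of $(s,a,L_t)$ only. The common-price flows are then the equilibrium flows of a CMFG in the sense of [1]. Its constraints may depend on the population, so the uniqueness theorem of [1] does not cover it in general.

**Corollary 3.6** (Uniqueness and convergence). *Let Assumptions 1–3 hold, and let $\gamma^p$ be regular. Suppose that $p$ and $c^a$ do not depend on $\ell$, that $c^p$ is convex, and that some $\tau\in F(\tau)$ has $\Gamma(\tau)<0$. Suppose also that*
$$\sum_t\langle r_t(L_t)-r_t(L'_t),L_t-L'_t\rangle<0\qquad\text{for }L\ne L' .$$
*Then exact symmetric equilibria exist for large $N$, and all common-price equilibria have the same flow $L^*$. Along any symmetric $\epsilon_N$-NEs with $\epsilon_N\to0$, we have $L^N\to L^*$ in probability.*

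*Proof.* Here $F$ is constant, $\Psi$ is affine and $\Gamma$ is convex. Hence $\Phi(\tau,\sigma)-\Phi(\sigma,\sigma)\le\Gamma(\tau)-\Gamma(\sigma)$, which gives Assumption 4. Let $\sigma,\sigma'$ be common-price equilibria with flows $L,L'$, and let $\lambda$ be the price for $\sigma$. Then
$$\sum_t\langle r_t(L_t),L'_t-L_t\rangle\le\lambda\cdot\big(\Gamma(\sigma')-\Gamma(\sigma)\big)\le0 .$$
Adding the same inequality with the roles exchanged gives $L=L'$. The remaining claims follow from Theorems 3.1 and 3.4, Lemma 3.2, and compactness of $\Sigma$. ∎

## 4 Examples

### 4.1 The SIS model

Consider the two-date epidemic of [1, Example 1]. All agents start infected, and a fraction $\alpha$ goes out at time $0$. Going out raises an agent's reward by $0.5-0.45\alpha>0$. The infected fraction at time $1$ is $0.5+0.45\alpha^2$. Require its expectation in the $N$-player game to be at most $\gamma\in(0.5,0.95)$. As shown in [1], the population-level CMFG has no equilibrium for these thresholds.

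Here (E) holds, and the marginal cost of going out is $0.9\alpha$. The threshold is regular, and social distancing verifies Assumption 4. If the constraint were slack in a priced equilibrium, everybody would go out, which is infeasible. Thus exact equilibria exist for large $N$, and along all approximate equilibria the fraction going out converges to
$$\alpha^*=\sqrt{(\gamma-0.5)/0.45}.$$
The common price is $(0.5-0.45\alpha^*)/(0.9\alpha^*)$.

### 4.2 Joint and separate chance constraints

Let $T=1$, $\mathcal S=\{0,1\}^2$ and $\mathcal A=\{0,1,2\}^2$, with a fixed initial state. The coordinates of the next state are independent, and coordinate $j$ equals $1$ with probability $(1+a_j)/4$. The only reward is $R(a_1)+R(a_2)$ at time $0$, where $R(0)=0$, $R(1)=3$ and $R(2)=4$. For $j=1,2$, constrain the fraction of players whose coordinate $j$ equals $1$ at time $1$. Choose a regular threshold in $(1/4,3/4)^2$. Condition (N) holds.

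Under two separate chance constraints, every action is optimal for some finite price vector. Hence every $\sigma$ that makes both constraints tight is a limit of approximate equilibria.

Under a joint chance constraint, the action $(0,2)$ can be efficient only if $w_1>w_2$, and the action $(2,0)$ only if $w_2>w_1$. No limit can give positive mass to both. The two ways of imposing the same capacities therefore have different limit sets.

### 4.3 Sharpness of the assumptions

**Exponentially small violation probabilities.** Suppose that (N) holds, $\gamma^p$ is regular, and $\bar\sigma^N\to\sigma$ with $\Gamma_B(\sigma)=0$. Lemma A.2 below implies $\mathbb P(g_B(L^N)>0)\ge e^{-o(N)}$. Under a chance constraint with $\alpha_N\le e^{-cN}$, the block $B$ is therefore inactive in every limit. The lower bound on $\alpha_N$ cannot be weakened to any exponential rate.

**Absence of noise.** Let $T=0$, with one state and actions $0,1,2$ that earn $0,1,4$. Require that the mean action exceed $\gamma\in(0,1)$ with probability at most $\alpha\in(0,1/4]$. Let $\lfloor N\gamma\rfloor$ players choose $1$ and the others choose $0$, except that one of the former switches to $2$ with probability $\alpha$.

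The players choosing $0$ have no feasible deviation, and the randomizing player is optimal. Any other player can deviate to $(q_0,q_1,q_2)$ only if $(1-\alpha)q_2\le\alpha q_0$. Her gain is then $3q_2-q_0\le0$. So this is an exact NE. Its limit gives mass $\gamma$ to action $1$, which maximizes (3) for no choice of prices. Thus Theorem 3.1 can fail for chance constraints without (N).

## References

[1] A. Hu and Z. Lyu. Mean-field games with constraints. arXiv:2510.11843, 2025.

[2] M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[3] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[4] D. Lacker. A general characterization of the mean field limit for stochastic differential games. *Probab. Theory Related Fields* 165, 2016.

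[5] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.

[6] P. T. Harker. Generalized Nash games and quasi-variational inequalities. *European J. Oper. Res.* 54, 1991.

[7] K. Nabetani, P. Tseng and M. Fukushima. Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. *Comput. Optim. Appl.* 48, 2011.

[8] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. *IEEE Trans. Automat. Control* 64, 2019.

[9] P. Jacquot and C. Wan. Nonsmooth aggregative games with coupling constraints and infinitely many classes of players. arXiv:1806.06230, 2018.

[10] T. Larsson and M. Patriksson. Side constrained traffic equilibrium models: analysis, computation and applications. *Transportation Res. B* 33, 1999.

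[11] J. Correa, A. Schulz and N. Stier-Moses. Selfish routing in capacitated networks. *Math. Oper. Res.* 29, 2004.

[12] P. Cardaliaguet, A. Mészáros and F. Santambrogio. First order mean field games with density constraints: pressure equals price. *SIAM J. Control Optim.* 54, 2016.

[13] S. Daudin. Mean-field limit for stochastic control problems under state constraint. Preprint, 2023.

[14] L. Campi, L. Di Persio and V. Vardanyan. Mean field games with terminal state constraints. arXiv:2606.11493, 2026.

[15] P. Jordan and M. Kamgarpour. Nash equilibria in games with playerwise concave coupling constraints: existence and computation. arXiv:2509.14032, 2025.

[16] Stochastic generalized dynamic games with coupled chance constraints. arXiv:2501.02279, 2025.

[17] N. Gast, D. Latella and M. Massink. A refined mean field approximation of synchronous discrete-time population models. *Performance Evaluation* 126, 2018.

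[18] I. Lindner and M. Machover. L. S. Penrose's limit theorem: proof of some special cases. *Math. Social Sci.* 47, 2004.

[19] I. Csiszár. Sanov property, generalized $I$-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[20] E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

[21] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix A: Proofs of results in §3.1

### Preliminary estimates

Let $y^i_t$ be the private history of player $i$. We allow it to include a deterministic *label* from a fixed finite set. The map $P_t$ carries labels along, and $U_t$ and $v_t^\sigma$ ignore them.

Let $m^N_t$ be the empirical measure of the histories $y^i_t$, and let $\mathcal F_t$ be the $\sigma$-field they generate, with $\mathcal F_{-1}$ trivial. Put
$$\xi_t=m^N_t-\mathbb E[m^N_t\,|\,\mathcal F_{t-1}],\qquad\Xi=\sum_t|\xi_t|,\qquad\bar m_0=\mathbb E\,m^N_0,\qquad\bar m_{t+1}=P_t(\bar m_t).$$
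With labels removed, $\bar m_t$ is $m^{\bar\sigma}_t$.

Given $\mathcal F_{t-1}$, the histories $y^i_t$ are independent. Also $\mathbb E[m^N_{t+1}\,|\,\mathcal F_t]=P_t(m^N_t)$. Hoeffding's inequality and the Lipschitz property of $P_t$ give
$$\mathbb P(\Xi>x)\le Ce^{-cNx^2},\qquad\max_t|m^N_t-\bar m_t|\le C\,\Xi .\tag{8}$$
The recursion for $U_t$ telescopes to
$$g(L^N)-\Gamma(\bar\sigma)=\sum_t\big(U_t(m^N_t)-U_t(m^N_t-\xi_t)\big).\tag{9}$$
Since $U_t$ is $C^2$, it follows that
$$g(L^N)-\Gamma(\bar\sigma)=\frac MN+O(\Xi^2),\qquad M:=N\sum_t\langle v^{\bar\sigma}_t,\xi_t\rangle .\tag{10}$$

### Proof of Lemma 3.2

The convergence of $L^N$ follows from (8). Couple player $i$, step by step, with an agent who uses the same rule against the flow $\Psi(\bar\sigma)$. They separate with probability at most $C\,\mathbb E\,\Xi=O(N^{-1/2})$. A unilateral deviation changes $\bar\sigma$ by $O(1/N)$. Uniform continuity of $r$ and $c^a$ now gives part 1.

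Fix $\delta>0$. If $\Gamma_B(\bar\sigma)\ge\delta$, then by (8) and Assumption 2,
$$H_B(\boldsymbol\sigma)\ge\psi^N_B(\delta/2)(1-Ce^{-c\delta^2N})-Ce^{-c\delta^2N}>0$$
for large $N$, uniformly in the profile. The case $\Gamma_B(\bar\sigma)\le-\delta$ is symmetric. Letting $\delta$ decrease slowly with $N$ gives part 2. ∎

### Proof of Proposition 3.3 under (E)

Let $B=\{j\}$. Rescaling $H_B$ only rescales $\kappa_B^N$, so we may take $H_B=\mathbb E\,g_j(L^N)$.

Expand each term of (9) to second order around $m^N_t-\xi_t$. This point is $\mathcal F_{t-1}$-measurable, so the linear term has mean zero. By (8) and uniform continuity of $\nabla^2U_t$,
$$N\big(H_B(\boldsymbol\sigma)-\Gamma_j(\bar\sigma)\big)=\frac12\sum_t\big\langle\nabla^2U_{t,j}(\bar m_t),\,N\,\mathbb E[\xi_t\xi_t^\top]\big\rangle+o(1),\tag{11}$$
uniformly in the profile.

For $t\ge1$, the matrix $N\,\mathbb E[\xi_t\xi_t^\top\,|\,\mathcal F_{t-1}]$ is a Lipschitz function of $m^N_{t-1}$. Its expectation is the value of that function at $\bar m_{t-1}$, up to $O(N^{-1/2})$. For $t=0$, the matrix is an average of $N$ individual covariance matrices.

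A unilateral deviation changes this average, and every $\bar m_t$, by $O(1/N)$. It therefore changes the right side of (11) by $o(1)$. Hence, uniformly in $i$ and $\tau$,
$$\begin{aligned}N\big(H_B(\tau,\boldsymbol\sigma^{-i})-H_B(\boldsymbol\sigma)\big)&=N\Big(\Gamma_j\big(\bar\sigma+\tfrac{\tau-\sigma^i}N\big)-\Gamma_j(\bar\sigma)\Big)+o(1)\\&=\Phi_j(\tau,\sigma)-\Phi_j(\sigma^i,\sigma)+o(1).\end{aligned}$$
This is (5) with $\kappa^N_B=1/N$. ∎

### Proof of Proposition 3.3 under (N)

From now on $M$, $v$, $\varphi$ and $\Phi$ are restricted to the coordinates in $I$. We write $\psi=\psi^N_B$.

**Step 1: one martingale for $N$ deviations.** Give player $i$ an arbitrary label $(h^i,e_i)\in\mathcal R\times\{-1,1\}$, and let $f^i$ be the rule that she draws. Define
$$Z^i_t=\prod_{t'<t}\frac{p_{t'}\big(s^i_{t'+1}\,|\,s^i_{t'},\,h^i_{t'}(s^i_0,\dots,s^i_{t'}),\,L^N_{t'}\big)}{p_{t'}\big(s^i_{t'+1}\,|\,s^i_{t'},\,f^i_{t'}(s^i_0,\dots,s^i_{t'}),\,L^N_{t'}\big)},\qquad W=\sum_ie_i(Z^i_T-1).$$
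By (N) and compactness, the nonzero transition probabilities are bounded below. So $Z^i$ is a bounded martingale with $Z^i_0=1$. We set $Z^i_{-1}=1$.

Under the measure $Z^i_T\,d\mathbb P$, player $i$ moves according to $h^i$ and the other players keep their transition kernels. The transitions and the excess depend on the population only through its states. Consequently,
$$\frac1N\sum_ie_i\big(H_B(h^i,\boldsymbol\sigma^{-i})-H_B(\boldsymbol\sigma)\big)=\frac1N\,\mathbb E\big[W\psi(g_B(L^N))\big].\tag{12}$$

The vector $S=(M,W)$ is the sum over $t$ and $i$ of the increments
$$\zeta^i_t=\Big(v^{\bar\sigma}_t(y^i_t)-\mathbb E[v^{\bar\sigma}_t(y^i_t)\,|\,\mathcal F_{t-1}],\ \ e_i(Z^i_t-Z^i_{t-1})\Big).$$
These are bounded. Given $\mathcal F_{t-1}$, they are centered and independent across $i$.

For $t=0$, the conditional covariance of $\zeta^i_t$ is deterministic. For $t\ge1$, it is a function of the labelled history $y^i_{t-1}$ and of $L^N_0,\dots,L^N_{t-1}$, and it is Lipschitz in the latter. By (8),
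$$\frac1N\sum_{t,i}\mathbb E\big[\zeta^i_t(\zeta^i_t)^\top\,|\,\mathcal F_{t-1}\big]=\Theta_N+O(\Xi),\tag{13}$$
where $\Theta_N$ is the average covariance of $\sum_t\zeta^i_t$ for independent agents who face the fixed flow $\Psi(\bar\sigma)$.

For such an agent, (1) shows that the first component of $\sum_t\zeta^i_t$ telescopes to $Y-\mathbb EY$, where $Y=\sum_t\varphi^{\bar\sigma}_t(s_t)$. Thus the $(M,M)$ and $(M,W)$ blocks of $\Theta_N$ are
$$Q_N=\frac1N\sum_i\operatorname{Cov}_{\sigma^i}(Y),\qquad b_N=\frac1N\sum_ie_i\big(\Phi(h^i,\bar\sigma)-\Phi(\sigma^i,\bar\sigma)\big).\tag{14}$$

The matrices $Q_N$ are uniformly positive definite for large $N$. Indeed, for each unit vector $\beta$, regularity says that $\beta\cdot\Phi(\cdot,\sigma)$ is nonconstant. Hence $\beta\cdot\sum_t\varphi^\sigma_t(s_t)$ is nonconstant on the possible state paths. By (N), each of these paths has probability at least $c$ under every strategy and flow. Continuity and compactness give the claim.

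Below we pass to subsequences along which $\Theta_N\to\Theta$, with corresponding blocks $Q$ and $b$.

**Step 2: Laplace transforms.**

**Lemma A.1.** *Let $\varrho=\varrho_N\to0$ with $N\varrho^2\ge1$. For every $\beta\in\mathbb R^I\times\mathbb R$,*
$$\frac1{N\varrho^2}\log\mathbb E\,e^{\varrho\beta\cdot S}\to\tfrac12\beta^\top\Theta\beta .$$

*Proof.* Let $\Pi=\sum_{t,i}\log\mathbb E[e^{\varrho\beta\cdot\zeta^i_t}\,|\,\mathcal F_{t-1}]$. By conditional independence, $\mathbb E\,e^{\varrho\beta\cdot S-\Pi}=1$. Taylor expansion and (13) give
$$\Pi=N\varrho^2\big(\tfrac12\beta^\top\Theta\beta+O(\Xi)+o(1)\big).$$
Both $e^{\varrho\beta\cdot S}$ and $e^{\varrho\beta\cdot S-\Pi}$ are at most $e^{CN\varrho}=e^{o(N)}$. By (8), for fixed $\eta>0$, the event $\{\Xi>\eta\}$ contributes $o(1)$ to both expectations. Also $\mathbb E\,e^{\varrho\beta\cdot S}\ge1$ by Jensen's inequality. Therefore
$$\mathbb E\,e^{\varrho\beta\cdot S}=\exp\Big(N\varrho^2\big(\tfrac12\beta^\top\Theta\beta+O(\eta)+o(1)\big)\Big).$$
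Let $\eta\to0$. ∎

Taking $\varrho=N^{-1/2}$ shows that $S/\sqrt N$ converges in law to a centered Gaussian vector $(G,G')$ with covariance $\Theta$.

When $N\varrho^2\to\infty$, we use the Gärtner–Ellis theorem [21, Theorem 2.3.6]. It states that if the scaled log-Laplace transforms converge to a finite, everywhere differentiable function, then a large deviation principle holds whose good rate function is the Legendre transform of that function. Thus $S/(N\varrho)$ satisfies a large deviation principle with speed $N\varrho^2$ and rate function $\mathcal I$, the Legendre transform of $\frac12\beta^\top\Theta\beta$. Completing the square gives
$$\mathcal I(z,z')\ge\tfrac12z^\top Q^{-1}z,\qquad\text{with equality if and only if }z'=b\cdot Q^{-1}z .\tag{15}$$

**Step 3: threshold events.** For a bounded random variable $R$, define
$$\mathsf k(R)=\frac1NQ_N^{-1}\mathbb E[MR],\qquad\mathsf e(R)=|\mathsf k(R)^-|+\Big|\frac1N\mathbb E[WR]-b_N\cdot\mathsf k(R)\Big|,$$
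where $\mathsf k(R)^-$ is the entrywise negative part. The map $\mathsf k$ is linear, and $\mathsf e$ is sublinear. Neither changes when a constant is added to $R$, since $\mathbb ES=0$. Both are bounded in norm by $C\,\mathbb E|R|$, since $|S|\le CN$.

Put $X=g_I(L^N)-\Gamma_I(\bar\sigma)$. For $x\in\mathbb R^I$, let $A(x)$ denote either of the events
$$\{\max_j(X_j-x_j)>0\},\qquad\{\max_j(X_j-x_j)\ge0\}.$$

**Lemma A.2.** *If $x^N\to0$ and $A=A(x^N)$, then*
$$|\mathsf k(\mathbf 1_A)|\ge e^{-o(N)}\qquad\text{and}\qquad\mathsf e(\mathbf 1_A)=o\big(|\mathsf k(\mathbf 1_A)|\big).$$
*In particular, $\mathbb P(A)\ge e^{-o(N)}$.*

*Proof.* Put $\varrho=|\min_jx^N_j|$. It suffices to treat subsequences along which $\sqrt N\varrho$ is bounded or tends to infinity.

*Case 1: $\sqrt N\varrho$ is bounded.* We may assume that $\sqrt Nx^N\to x^*\in(-\infty,\infty]^I$, with at least one finite coordinate. By (8) and (10), $\sqrt NX-M/\sqrt N\to0$ in probability. The second moments of $S/\sqrt N$ are bounded. Hence
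$$\frac1{\sqrt N}\mathbb E[S\mathbf 1_A]\to\mathbb E\big[(G,G')\mathbf 1_{\{G\in O\}}\big],\qquad O=\{z:z_j>x^*_j\text{ for some }j\}.$$
Differentiating the Gaussian density gives
$$Q^{-1}\mathbb E[G\mathbf 1_{\{G\in O\}}]=\nabla_z\,\mathbb P(G+z\in O)\big|_{z=0}.$$
Coordinate $j$ of this vector is positive if $x^*_j$ is finite, and zero otherwise. So $\sqrt N\,\mathsf k(\mathbf 1_A)$ has a nonzero, nonnegative limit. The variable $G'-b\cdot Q^{-1}G$ is centered and independent of $G$, so $\sqrt N\,\mathsf e(\mathbf 1_A)\to0$.

*Case 2: $\sqrt N\varrho\to\infty$.* We may assume that the sign $\varsigma$ of $\min_jx^N_j$ is constant, and that $x^N/\varrho\to x^*\in(-\infty,\infty]^I$. Define $A'$ and $O$ by
$$\begin{aligned}\varsigma=+1:&\qquad A'=A,&&O=\{z:z_j\ge x^*_j\text{ for some }j\},\\ \varsigma=-1:&\qquad A'=A^c,&&O=\{z:z_j\ge-x^*_j\text{ for all }j\}.\end{aligned}$$
In both cases $O$ is nonempty and closed, $0\notin O$, and $O+\mathbb R^I_+\subset O$. Put $S'=(M',W')=\varsigma S/(N\varrho)$. It satisfies the large deviation principle with rate function $\mathcal I$, because $\mathcal I$ is even. Since $\mathbb ES=0$,
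$$\mathbb E[S\mathbf 1_A]=N\varrho\,\mathbb P(A')\,\mathbb E[S'\,|\,A'].\tag{16}$$

By (8) and (10), for fixed $\eta>0$,
$$\mathbb P\big(|\varsigma X/\varrho-M'|>\eta\big)\le Ce^{-c\eta N\varrho}.$$
This is negligible at speed $N\varrho^2$, because $\varrho\to0$. Let $\mathbf 1$ be the all-ones vector, and fix $\eta,D>0$. Outside the negligible event above, on $\{|M'|\le D\}$ and for large $N$,
$$\{M'\in O+2\eta\mathbf 1\}\subset A'\subset\{M'\in O-2\eta\mathbf 1\}.\tag{17}$$

Let $\mathcal I^*$ be the minimum of $\mathcal I$ on $O\times\mathbb R$, and let $\mathcal M$ be the compact set of minimizers. If $z\in O$, a neighborhood of $z+3\eta\mathbf 1$ lies in $O+2\eta\mathbf 1$. The large deviation lower bound, with (15) and (17), gives after letting $\eta\to0$
$$\mathbb P(A')\ge\exp\big(-N\varrho^2(\mathcal I^*+o(1))\big).\tag{18}$$

Fix $\epsilon>0$. The rate function is good, so its infimum over the points of $(O-2\eta\mathbf 1)\times\mathbb R$ at distance at least $\epsilon$ from $\mathcal M$ exceeds $\mathcal I^*$ when $\eta$ is small. Its infimum over $\{|z|\ge D\}$ exceeds $\mathcal I^*$ when $D$ is large. The large deviation upper bound, with (17) and (18), therefore shows that $\operatorname{dist}(S',\mathcal M)\to0$ in probability conditionally on $A'$.

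Applying Lemma A.1 to the finitely many sign vectors $\beta$, and using (18), we also get
$$\mathbb P(|S'|>D\,|\,A')\le\exp\big(-N\varrho^2(D-C)\big)\qquad\text{for all }D>0 .$$
So $S'$ is conditionally uniformly integrable. It follows that $\mathbb E[S'\,|\,A']$ approaches the convex hull of $\mathcal M$.

Let $(z,z')\in\mathcal M$. By (15), $z'=b\cdot Q^{-1}z$, and $z$ minimizes $\frac12z^\top Q^{-1}z$ over $O$. Since $z+\mathbb R^I_+\subset O$, we have $Q^{-1}z\ge0$. Since $0\notin O$ and $\mathcal M$ is compact, $\mathbf 1\cdot Q^{-1}z$ is bounded below by a positive constant. These three properties pass to the convex hull. By (16), for large $N$,
$$|\mathsf k(\mathbf 1_A)|\ge c'\varrho\,\mathbb P(A'),\qquad\mathsf e(\mathbf 1_A)=o\big(\varrho\,\mathbb P(A')\big),$$
where $c'>0$ depends only on the subsequence. Finally, $\varrho\,\mathbb P(A')\ge e^{-o(N)}$ by (18). ∎

**Step 4: general monotone tests.** Put $R=\psi(\max_{j\in I}g_j(L^N))$. The indices in $B\setminus I$ are strictly slack at $\sigma$. By (8), $R=\psi(g_B(L^N))$ outside an event of exponentially small probability. Write
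$$R=-1+\int_{-1}^1\mathbf 1_{A_u}\,du,\qquad A_u=\{R>u\}.$$
The set $\{\psi>u\}$ is a half-line with some endpoint $z(u)\in[-\infty,\infty]$. When $z(u)$ is finite, $A_u=A(x)$ with $x=z(u)\mathbf 1-\Gamma_I(\bar\sigma)$. Recall that $\Gamma_I(\bar\sigma)\to0$.

Lemma A.2 holds along every subsequence and for every choice of $x^N\to0$. It therefore has the following uniform form. For each $\eta>0$, there is $\delta(\eta)>0$ such that, for large $N$,
$$|z(u)|\le\delta(\eta)\quad\Longrightarrow\quad|\mathsf k(\mathbf 1_{A_u})|\ge e^{-\eta N}\ \text{ and }\ \mathsf e(\mathbf 1_{A_u})\le\eta\,|\mathsf k(\mathbf 1_{A_u})| .\tag{19}$$

Fix $\eta\in(0,1/4)$. Let $\mathcal U=\{u\in[-1,1]:|z(u)|\le\delta(\eta)\}$, and put
$$\mathcal J_N=\int_{\mathcal U}|\mathsf k(\mathbf 1_{A_u})|\,du .$$
For any $\eta'>0$, set $\delta'=\min\{\delta(\eta),\delta(\eta')\}$. Every level $u\in[\psi(-\delta'),\psi(\delta'))$ has $|z(u)|\le\delta'$. By Assumption 2, these levels have measure at least $e^{-o(N)}$. So (19) gives $\mathcal J_N\ge e^{-\eta'N-o(N)}$. Since $\eta'$ is arbitrary, $\mathcal J_N\ge e^{-o(N)}$.

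For $u\notin\mathcal U$, (8) shows that $A_u$ or its complement has probability at most $Ce^{-c\delta(\eta)^2N}$. These levels contribute $o(\mathcal J_N)$ to both $\mathsf k$ and $\mathsf e$. Sublinearity and (19) now give
$$\mathsf e(R)\le(\eta+o(1))\,\mathcal J_N,\qquad|\mathsf k(R)|\ge\mathbf 1\cdot\mathsf k(R)\ge(1-2\eta-o(1))\,\mathcal J_N .$$
Since $\eta$ is arbitrary,
$$\mathsf e(R)=o(|\mathsf k(R)|),\qquad|\mathsf k(R)|\ge e^{-o(N)}.\tag{20}$$

Define $\kappa^N_B=\mathsf k(R)^+$. By (20), it is nonzero for large $N$ and equals $\mathsf k(R)+o(|\kappa^N_B|)$. It does not depend on the labels, because $M$, $Q_N$ and $R$ do not.

We may therefore choose the labels after $\kappa^N_B$. The expression inside the absolute value in (5) is affine in $\tau$, so its absolute value is maximized at a rule. Let $h^i$ be such a rule, and let $e_i$ be the sign of the expression there. By (12) and (14), the left side of (5) equals
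$$\frac1N\mathbb E[WR]-\kappa^N_B\cdot\big(b_N+o(1)\big),$$
up to an exponentially small error. By (20), this is $o(|\kappa^N_B|)$. ∎
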